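# Pricing Multiple Products with Multi-Level Nested Logit Models: An Exact Concavity Criterion and Implications

Claude

*Autonomous unpublished manuscript*

We study a firm that sets unconstrained prices under a Nested Logit model with any number of levels, any positive dissimilarity indices, and a separate linear price sensitivity for each product. We give a necessary and sufficient condition for total profit to be concave in market shares: a recursion on functions of one variable must never produce a negative value. The same condition is equivalent to uniqueness of the optimal prices for every vector of product qualities. With $d$ levels, any failure of concavity is already present among at most $2^{d-1}$ products, and this number cannot be lowered. For indices consistent with utility maximization, we also give a single-variable equation for the optimal profit and a fully polynomial approximation scheme in real arithmetic, neither of which requires concavity.

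**Keywords:** *Nested Logit Model, Multi-Product Pricing, Product-Specific Price Sensitivity, Concavity, Approximation Scheme*

## 1 Introduction and Literature Review

Logit profit functions are not concave in prices (Hanson and Martin, 1996), and much of the theory of logit pricing therefore works with market shares. Song and Xue (2007) and Dong et al. (2009) proved concavity in shares for the Multinomial Logit model with a common price sensitivity. Li and Huh (2011, Theorem 1) extended this to the two-level Nested Logit model, provided that the products in each nest have the same sensitivity. We remove both the restriction on sensitivities and the restriction on depth, and determine exactly when concavity holds.

**Known Conditions for Concavity and Uniqueness.** Jiang et al. (2017) prove concavity for multi-level models in which the sensitivity is constant within each top-level nest. Zhang et al. (2018) prove it for all Generalized Extreme Value models with one common sensitivity. Gallego and Wang (2014) allow product-specific sensitivities with two levels. They reduce pricing to a single-variable problem, which is unimodal if each nest has either a dissimilarity index $\tau\ge1$ or a ratio of largest to smallest sensitivity at most $1/(1-\tau)$. Huh and Li (2015) give conditions for a unique optimum in multistage trees. All of these conditions are sufficient ones. We know of no earlier necessary and sufficient condition for general trees.

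**An Exact Criterion.** Theorem 1 assigns to each nest a function of one variable, computed from the functions of its children. Profit is concave if and only if all these functions are nonnegative. When the criterion fails, some vector of qualities has two distinct optimal price vectors. Hence any condition on the tree, indices and sensitivities that guarantees a unique optimum for all qualities is a special case of ours.

We make the criterion explicit for two and three levels. From three levels on, no bound on the sensitivity ratios of the nests can be exact: we exhibit two models with the same tree, indices and ratios, of which only one is concave.

**Profit Maximization without Concavity.** For arbitrary depth and sensitivities, Li et al. (2015) give an iteration that converges to a stationary point. For two levels, Rayfield et al. (2015) give an approximation scheme that accommodates price bounds, and Pham and Mai (2026) give a global method for coupled constraints whose search dimension grows with the number of nests. Theorem 2 gives a global guarantee for unconstrained prices at every depth and for all sensitivities, when the indices are consistent with utility maximization. It builds on the nest-level markups of Gallego and Wang (2014), Li et al. (2015) and Huh and Li (2015), and on the use of geometric grids in Rayfield et al. (2015).

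Section 2 contains the model and the results, Section 3 gives two applications, and Section 4 concludes. Proofs not given in the text are in the appendix.

## 2 Analysis: Multi-Level Nested Logit Model

Products $1,\dots,M$ are the leaves of a tree with root $r$. The other internal nodes are *nests*. They form the set $\mathcal N$, and each has at least two children. We write $v^-$ for the parent of $v$, $C(v)$ for its children, and $j\in v$ when product $j$ lies in the subtree of $v$. A nest is *primary* if its parent is $r$. The number of levels $d$ is the largest number of edges between $r$ and a product.

Each nest has a dissimilarity index $\tau_v>0$. We put $\tau_r=1$, and $\tau_j=0$ for products. Product $j$ has quality $a_j$, price sensitivity $b_j>0$, unit cost $c_j$ and price $p_j\in\mathbb R$. Attractiveness values and conditional shares are

$$
I_j=a_j-b_jp_j,\qquad I_v=\tau_v\log\sum_{k\in C(v)}e^{I_k/\tau_v},\qquad s_k=e^{(I_k-I_v)/\tau_v}\quad(k\in C(v)). \tag{1}
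$$

Market shares are $Q_r=e^{I_r}/(1+e^{I_r})$ and $Q_k=s_kQ_{k^-}$. We write $q_j=Q_j$ and $q_0=1-Q_r$. The model of Li and Huh (2011) is the case $d=2$, with $a_j=\tau_ka_{jk}$ and $b_j=\tau_kb_k$ in their notation.

We use the abbreviations

$$
w_j=\frac1{b_j},\qquad \lambda_v=\tau_{v^-}-\tau_v\quad(v\ne r),\qquad \Delta_v=\frac1{\tau_v}-\frac1{\tau_{v^-}}\quad(v\in\mathcal N).
$$

Let $L_v$ and $U_v$ be the smallest and largest $w_j$ with $j\in v$, and let $\kappa_v=U_v/L_v$. At the root we drop the subscript. The model is *ordered* if $\tau_v<\tau_{v^-}$ for every nest. This is the usual condition for consistency with utility maximization (McFadden, 1978), since a nest with the same index as its parent can be merged into the parent. Theorem 1 does not require it.

### 2.1 Concavity of Total Profit

The standard inversion of (1), as in Berry (1994), is

$$
I_r=\log(Q_r/q_0),\qquad I_k=I_v+\tau_v\log(Q_k/Q_v)\quad(k\in C(v)). \tag{2}
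$$

Thus $\mathbf p\mapsto\mathbf q$ is a diffeomorphism from $\mathbb R^M$ onto $\mathcal Q=\{\mathbf q>0:\sum_jq_j<1\}$. With $W_v=\sum_{j\in v}w_jq_j$, total profit is

$$
\Gamma(\mathbf q)=\sum_j(p_j-c_j)q_j=\sum_j(a_jw_j-c_j)q_j+W_r\log q_0-\sum_{v\ne r}\lambda_vW_v\log Q_v. \tag{3}
$$

Qualities and costs enter only the linear term, so they do not affect concavity.

For $\sigma\in[0,1]$ and $\alpha,\beta\ge0$, define the weighted harmonic mean

$$
\mathrm{hm}_\sigma(\alpha,\beta)=\min\{\sigma\alpha y^2+(1-\sigma)\beta z^2:\ \sigma y+(1-\sigma)z=1\}.
$$

It equals $(\sigma/\alpha+(1-\sigma)/\beta)^{-1}$ for positive arguments. It is zero if an argument with positive weight is zero.

We define the *profile* $\phi_v$ on $[L_v,U_v]$, working upward from the leaves. For a product, $\phi_j(w_j)=w_j/\tau_{j^-}$. For a nest whose children have nonnegative profiles,

$$
\phi_v(w)=\inf\ \mathrm{hm}_\sigma\big(\phi_k(x),\phi_{k'}(x')\big)-\Delta_vw. \tag{4}
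$$

The infimum is over distinct children $k,k'$ of $v$, points $x\in[L_k,U_k]$ and $x'\in[L_{k'},U_{k'}]$, and $\sigma\in[0,1]$ with $\sigma x+(1-\sigma)x'=w$. Such a choice exists for every $w\in[L_v,U_v]$. Lemma 2 shows that $\phi_v(w)$ is the least curvature that nest $v$ can have when the sales-weighted average of $1/b_j$ in it equals $w$.

An *assortment* is a nonempty set of products. Its model is obtained by deleting the other products and any nests that become empty. An assortment is *binary* if it lies in one primary nest and meets at most two children of each nest. It then has at most $2^{d-1}$ products.

**Theorem 1.** *For any tree, any positive dissimilarity indices and any positive price sensitivities, the following are equivalent.*

*(a) $\Gamma$ is concave on $\mathcal Q$.*

*(b) The recursion (4) never produces a negative value.*

*(c) The profit function of every binary assortment is concave.*

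*(d) For every quality vector $\mathbf a\in\mathbb R^M$, there is exactly one optimal price vector.*

*When these hold, $\Gamma$ is strictly concave, and the optimal price vector is the only stationary point of profit.*

The proof uses two lemmas. A *configuration* consists of a vector $(\ell_j)\in\mathbb R^M$ and, for each nest $v$, a probability vector $(s_k)_{k\in C(v)}$ in which zeros are allowed. It is *binary* if each probability vector has at most two positive entries. Given a configuration, put $F_j=w_j\ell_j^2/\tau_{j^-}$ for products, and for nests put

$$
w_v=\sum_{k\in C(v)}s_kw_k,\qquad \ell_v=\sum_{k\in C(v)}s_k\ell_k,\qquad F_v=\sum_{k\in C(v)}s_kF_k-\Delta_vw_v\ell_v^2. \tag{5}
$$

**Lemma 1.** *Let dots denote derivatives along a line through $\mathbf q\in\mathcal Q$. Take the configuration formed by the conditional shares at $\mathbf q$ and $\ell_j=\dot I_j$. Then*

$$
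-\ddot\Gamma=\sum_{k\in C(r)}Q_kF_k=P-N,\qquad P=\sum_j\frac{q_jw_j\ell_j^2}{\tau_{j^-}},\qquad N=\sum_{v\in\mathcal N}\Delta_vQ_vw_v\ell_v^2. \tag{6}
$$

*Hence $\Gamma$ is concave if and only if $F_v\ge0$ for every primary nest $v$ and every configuration. This remains true if some nests have a single child.*

**Lemma 2.** *Let $v\neq r$, and suppose that all nests strictly below $v$ have nonnegative profiles.*

*(i) Every configuration satisfies $F_v\ge\phi_v(w_v)\ell_v^2$.*

*(ii) For every $w\in[L_v,U_v]$ and $\varepsilon>0$, some binary configuration has $w_v=w$, $\ell_v=1$ and $F_v\le\phi_v(w)+\varepsilon$.*

*Proof of Theorem 1.* Lemmas 1 and 2(i) give (b)⇒(a). A configuration of an assortment extends to the full model by giving deleted nodes weight zero, so Lemma 1 gives (a)⇒(c).

For (c)⇒(b), suppose that (b) fails, and let $v$ be a lowest nest whose profile takes a negative value. By Lemma 2(ii), some binary configuration has $F_v<0$. If $v$ is not primary, let its parent $u$ put weight $\sigma$ on $v$ and weight $1-\sigma$ on a sibling in which all $\ell_j$ vanish. Then

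$$
F_u=\sigma F_v-\sigma^2\Delta_uw_u\ell_v^2<0
$$

for small $\sigma>0$. Repeating this step, we reach a primary nest. The products reached from it with positive weight form a binary assortment, whose profit is not concave by Lemma 1.

For the remaining claims we use Lemma 3 in the appendix. It shows that $\Gamma$ extends continuously to the closure of $\mathcal Q$ with values in $[-\infty,\infty)$, attains its maximum only in $\mathcal Q$, and is affine on no segment. Thus (a) implies strict concavity, statement (d), and uniqueness of the stationary point.

The implication (d)⇒(a) follows a standard argument from conjugate duality. For $\mathbf y\in\mathbb R^M$, the function $\Gamma(\mathbf q)+\mathbf y\cdot\mathbf q$ is the profit for qualities $a_j+b_jy_j$. Let $f(\mathbf y)$ be its maximum and $\mathbf q(\mathbf y)$ its unique maximizer. The function $f$ is finite and convex, and $\mathbf q(\cdot)$ is continuous by compactness and uniqueness.

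Fix $\bar{\mathbf q}\in\mathcal Q$. Since $\Gamma$ is bounded on a ball around $\bar{\mathbf q}$, the function $f(\mathbf y)-\mathbf y\cdot\bar{\mathbf q}$ tends to infinity with $\|\mathbf y\|$ and has a minimizer $\mathbf y^*$. For any direction $\mathbf e$ and any $t>0$,

$$
0\le f(\mathbf y^*+t\mathbf e)-f(\mathbf y^*)-t\,\mathbf e\cdot\bar{\mathbf q}\le t\,\mathbf e\cdot\big(\mathbf q(\mathbf y^*+t\mathbf e)-\bar{\mathbf q}\big).
$$

Dividing by $t$ and letting $t\downarrow0$ gives $\mathbf q(\mathbf y^*)=\bar{\mathbf q}$. So at every point of $\mathcal Q$, some affine function touches $\Gamma$ and lies above it everywhere. Hence $\Gamma$ is concave. □

If the sensitivity is constant within a primary nest, (4) gives $\phi_v(w)=w/\tau_{v^-}>0$ throughout that nest. This recovers the concavity theorems of Li and Huh (2011) and Jiang et al. (2017).

### 2.2 Checking the Criterion

If all children of a nest $k$ are products, then

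$$
\phi_k(x)=\frac{L_kU_k}{\tau_k(L_k+U_k-x)}-\Delta_kx. \tag{7}
$$

Indeed, $1/w\le(L_k+U_k-w)/(L_kU_k)$ on $[L_k,U_k]$, with equality at the endpoints, so the two extreme products attain the infimum in (4). This is the chord bound behind the Kantorovich inequality.

**Corollary 1.** *Consider an ordered model.*

*(i) If $d=2$, then $\Gamma$ is concave if and only if $\kappa_v\le(1+\sqrt{\tau_v})/(1-\sqrt{\tau_v})$ for every nest $v$.*

*(ii) If $d=3$, then $\Gamma$ is concave if and only if, for each primary nest $v$, there is a number $t>U_v/2$ such that*

$$
(2t-x)\,\phi_k(x)\ge\Delta_vt^2\qquad\text{for all }k\in C(v),\ x\in[L_k,U_k]. \tag{8}
$$

*Here $\phi_k$ is given by (7) if $k$ is a nest, and equals $w_k/\tau_v$ if $k$ is a product.*

At $\tau_v=1/4$, part (i) allows a ratio of $3$, where the condition of Gallego and Wang (2014) allows $4/3$. With three levels, the ratios no longer determine the answer.

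**Example.** A primary nest $v$ with $\tau_v=1/4$ contains product 3 and a nest $k=\{1,2\}$ with $\tau_k=1/9$. Let $w_1=1$ and $w_2=2$. Then $\Delta_v=3$ and $\phi_k(x)=18/(3-x)-5x$. At $x=3/2$, inequality (8) reads $3(t-3/2)^2\le0$, which forces $t=3/2$. This value satisfies (8) on all of $[1,2]$. For product 3, (8) becomes $4w_3(3-w_3)\ge27/4$. So profit is concave exactly when

$$
3/4\le w_3\le9/4 .
$$

The choices $w_3=3/4$ and $w_3=8/3$ both give $\kappa_k=2$ and $\kappa_v=8/3$, but only the first is concave.

At any depth, a second-order cone feasibility problem gives a convenient sufficient condition.

**Proposition 1.** *In an ordered model, possibly with single-child nests, $\Gamma$ is concave if there are numbers $t_v>U_v/2$ such that every product $j$ satisfies*

$$
\sum_{v\in\mathcal N:\ j\in v}\Delta_v\,\frac{(t_v-w_j)^2}{w_j(2t_v-w_j)}\le1. \tag{9}
$$

*Proof.* Let $h_{vj}=t_v^2/(w_j(2t_v-w_j))$, so that the fraction in (9) is $h_{vj}-1$. By the Cauchy–Schwarz inequality,

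$$
(Q_v\ell_v)^2\le\Big(\sum_{j\in v}q_jw_jh_{vj}\ell_j^2\Big)\frac{Q_v(2t_v-w_v)}{t_v^2}\le\Big(\sum_{j\in v}q_jw_jh_{vj}\ell_j^2\Big)\frac{Q_v}{w_v}.
$$

Also $1/\tau_{j^-}=1+\sum_{v\in\mathcal N:j\in v}\Delta_v$. Therefore

$$
P-N\ge\sum_jq_jw_j\ell_j^2\Big[1-\sum_{v\in\mathcal N:j\in v}\Delta_v(h_{vj}-1)\Big]\ge0.\qquad\square
$$

The assortments in Theorem 1(c) cannot be replaced by smaller ones.

**Proposition 2.** *For every $d\ge2$, there is an ordered $d$-level model with $2^{d-1}$ products whose profit is not concave, although the profit of every proper assortment is concave.*

For fixed $d$ and rational data, Theorem 1(c) gives an exact polynomial-time test. There are at most $M^{2^{d-1}}$ binary assortments. For each, Lemma 1 asks whether a polynomial of bounded degree in a bounded number of variables is nonnegative on a polyhedron, which is decidable in polynomial time (Renegar, 1992).

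When $d$ is large, (4) can be evaluated on a grid. Let $\Lambda$ be the supremum of $N/P$ in (6) over $\mathbf q\in\mathcal Q$ and $\boldsymbol\ell\ne0$, so that concavity means $\Lambda\le1$.

**Proposition 3.** *In an ordered model, for any $\Lambda_0>0$ and $\varepsilon\in(0,1]$, one can certify either $\Lambda\le\Lambda_0$ or $\Lambda\ge\Lambda_0/(1+\varepsilon)$ with $O(M^2n^3)$ arithmetic operations, where $n=O(d\varepsilon^{-1}\log(2\kappa))$.*

Taking $\Lambda_0=1$ and then $\Lambda_0=(1+\varepsilon)^2$ decides concavity unless $(1+\varepsilon)^{-1}\le\Lambda\le(1+\varepsilon)^2$.

### 2.3 Maximization of Total Profit

Li and Huh (2011, Theorem 2) use concavity to obtain a single-variable equation for the optimal profit $\rho^*$. In an ordered model, such an equation exists even when concavity fails. Starting from $G_j(\theta)=a_j-b_j(c_j+\theta)$ for products, define

$$
H_v(z)=\max_{\theta>z}\Big\{G_v(\theta)+\lambda_v\log\frac{\theta-z}{\lambda_v}\Big\},\qquad G_v(\theta)=\tau_v\log\sum_{k\in C(v)}e^{H_k(\theta)/\tau_v}. \tag{10}
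$$

The first formula applies to all $v\ne r$, and the second to all internal nodes.

**Theorem 2.** *Consider an ordered model with arbitrary positive sensitivities.*

*(i) The optimal profit $\rho^*$ is the unique positive solution of $\log\rho=G_r(\rho)$. Put $\theta_r=\rho^*$ and, moving down the tree, let $\theta_v$ attain the maximum in $H_v(\theta_{v^-})$. Then the prices $p_j=c_j+\theta_j$ are globally optimal.*

*(ii) For $\varepsilon\in(0,1]$, prices with profit at least $(1-\varepsilon)\rho^*$ can be found with*

$$
O\Big(M\,\frac{d^2}{\varepsilon^2}\,\log^2\frac{2d\kappa}{\varepsilon}\,\log\frac D\varepsilon\Big)
$$

*real arithmetic operations and evaluations of $\exp$ and $\log$, where $D=3+\max_j(a_j-b_jc_j)^++\log(M\kappa)$.*

With two levels and one sensitivity per nest, the maxima in (10) have closed forms, and part (i) becomes the equation of Li and Huh.

## 3 Applications

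### 3.1 Joint Inventory-Pricing Control

Li and Huh (2011, Theorem 5) prove that an $(s,S)$ policy is optimal in a discounted make-to-assemble model with one common component, a fixed ordering cost, backlogging, and random demand that is linear in the share vector. They note that the choice model enters their proof only through concavity of revenue in shares. Revenue is $\Gamma$ with zero costs, so their conclusion extends to every model that satisfies the criterion of Theorem 1.

### 3.2 Pricing with Non-Replenishable Inventory

In the next application the criterion is also necessary. A firm holds stock $\mathbf x>0$ and faces deterministic demand over one unit of time. It chooses a piecewise constant path $\mathbf q(t)\in\mathcal Q$ to maximize $\int_0^1\Gamma(\mathbf q(t))\,dt$ subject to $\int_0^1\mathbf q(t)\,dt\le\mathbf x$.

**Corollary 2.** *Constant prices do as well as time-varying prices for every quality vector and every $\mathbf x>0$ if and only if the conditions of Theorem 1 hold.*

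*Proof.* If $\Gamma$ is concave, replace any path by its average and apply Jensen's inequality.

Otherwise, there are $\mathbf q',\mathbf q''\in\mathcal Q$ whose midpoint $\mathbf x$ satisfies $2\Gamma(\mathbf x)<\Gamma(\mathbf q')+\Gamma(\mathbf q'')$. Since $\Gamma$ is bounded above and differentiable at $\mathbf x$, some $T$ satisfies $\Gamma(\mathbf q)\le\Gamma(\mathbf x)+T\|\mathbf q-\mathbf x\|_1$ on $\mathcal Q$. Raising each $a_j$ by $Tb_j$ adds $T\sum_jq_j$ to profit. The best feasible constant path is then $\mathbf x$, and spending half the time at each of $\mathbf q'$ and $\mathbf q''$ earns strictly more. □

## 4 Concluding Remarks

We have characterized the Nested Logit models with linear price response whose profit is concave in market shares. They are also exactly the models in which optimal prices are unique for all qualities, and in which a deterministic seller with limited stock never gains from changing prices. For ordered models, unconstrained profit can be approximated efficiently whether or not the criterion holds.

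Our exact test takes polynomial time only for fixed depth, and our test for unbounded depth leaves a tolerance. We have not determined whether an exact polynomial-time test exists when the depth is part of the input.

## Appendix

### A.1 Proof of Lemma 1

Differentiating (1) gives $\dot I_v=\sum_ks_k\dot I_k$, so $\dot I_v=\ell_v$ at every nest. Put $\ell_r=\dot I_r$, and for every node let $x_v=\dot Q_v/Q_v$ and $Z_v=2x_v\ell_v+\ddot I_v$. Since $p_j=w_j(a_j-I_j)$,

$$
-\ddot\Gamma=\sum_jq_jw_jZ_j .
$$

With $x_0=\dot q_0/q_0$, equation (2) gives $\ell_r=x_r-x_0$ and $\ddot I_r=x_0^2-x_r^2$. Hence $Z_r=\ell_r^2$.

For $k\in C(v)$, put $z=x_k-x_v$. Then (2) gives $\ell_k=\ell_v+\tau_vz$ and $\ddot I_k=\ddot I_v-\tau_vz(x_k+x_v)$, so

$$
Z_k-Z_v=2z\ell_v+\tau_vz^2=(\ell_k^2-\ell_v^2)/\tau_v .
$$

Summing along the path from $r$ to $j$ yields

$$
Z_j=\frac{\ell_j^2}{\tau_{j^-}}-\sum_{v\in\mathcal N:j\in v}\Delta_v\ell_v^2 .
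$$

Since $\sum_{j\in v}q_jw_j=Q_vw_v$, we get $-\ddot\Gamma=P-N$. Expanding (5) gives the other equality in (6).

Every vector $\boldsymbol\ell$ arises from some direction, because $\mathbf q\mapsto(I_j)$ is a diffeomorphism. Every family of strictly positive conditional shares arises from some $\mathbf q$. Taking $\boldsymbol\ell=0$ outside one primary nest $v$ shows that concavity forces $F_v\ge0$, and continuity extends this to zero weights. The converse follows from (6), since $F_j\ge0$ for products. The number of children was not used. □

### A.2 Proof of Lemma 2

Both claims are immediate for products. Let $v$ be a nest, and assume them for its children.

(i) Discard children with $s_k=0$, and put $\alpha_k=\phi_k(w_k)\ge0$. By induction,

$$
F_v+\Delta_vw_v\ell_v^2\ge\sum_ks_k\alpha_k\ell_k^2 .
$$

It suffices to find a choice in (4), with $w=w_v$, whose harmonic mean $h$ satisfies $\sum_ks_k\alpha_k\ell_k^2\ge h\ell_v^2$.

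Suppose that some $\alpha_k=0$. Either $w_v=w_k$, or $w_v$ lies strictly between $w_k$ and some $w_{k'}$. In both cases there is a choice with positive weight on the point $w_k$ of child $k$, and $h=0$.

Otherwise, Cauchy–Schwarz gives $\sum_ks_k\alpha_k\ell_k^2\ge\ell_v^2/\sum_k(s_k/\alpha_k)$. Maximize $\sum_ks'_k/\alpha_k$ over $\mathbf s'\ge0$ with $\sum_ks'_k=1$ and $\sum_ks'_kw_k=w_v$. This linear program has an optimal solution with at most two positive entries, which is the required choice. If only one entry is positive, take $\sigma=1$ and any second child.

(ii) Take a choice in (4) within $\varepsilon/2$ of the infimum, and let $(y,z)$ attain the minimum that defines its harmonic mean. By induction, there are binary configurations below $k$ and $k'$ with $w_k=x$, $w_{k'}=x'$ and $\ell_k=\ell_{k'}=1$, whose values $F_k$ and $F_{k'}$ are arbitrarily close to $\phi_k(x)$ and $\phi_{k'}(x')$. Multiply their $\boldsymbol\ell$-vectors by $y$ and $z$, and give the two children weights $\sigma$ and $1-\sigma$. The claim follows from (5). □

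### A.3 Additional Argument in the Proof of Theorem 1

**Lemma 3.** *The function $\Gamma$ extends continuously to the closure of $\mathcal Q$ with values in $[-\infty,\infty)$. All its maximizers lie in $\mathcal Q$, and it is not affine on any nondegenerate segment of $\mathcal Q$.*

*Proof.* In (3), each term $W_v\log Q_v$ extends continuously because $0\le W_v\le UQ_v$. The term $W_r\log q_0$ tends to $-\infty$ as $q_0\to0$.

Let $\mathbf q$ be a boundary point with $q_0>0$, and let $\mathbf q'\in\mathcal Q$. As $t\downarrow0$,

$$
\Gamma((1-t)\mathbf q+t\mathbf q')-\Gamma(\mathbf q)=A\,t\log(1/t)+O(t),\qquad A=\sum_{j:q_j=0}w_jq'_j\sum_{v\ne r:\ j\in v,\ Q_v=0}\lambda_v .
$$

Each inner sum telescopes to the index $\tau_u$ of an internal node, so $A>0$. Hence $\mathbf q$ is not a maximizer.

If $\Gamma$ were affine on a segment, then by analyticity it would be affine on the whole chord of $\mathcal Q$ containing that segment. This contradicts the behavior just described at an endpoint of the chord. □

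### A.4 Proof of Corollary 1

(i) By (7), $\phi_v\ge0$ if and only if $(1-\tau_v)\,x(L_v+U_v-x)\le L_vU_v$ on $[L_v,U_v]$. The worst point is the midpoint, where the inequality becomes $(\kappa_v-1)/(\kappa_v+1)\le\sqrt{\tau_v}$.

(ii) If (8) holds, then $0<1/\phi_k(x)\le(2t-x)/(\Delta_vt^2)$. Every harmonic mean in (4) is therefore at least $\Delta_vt^2/(2t-w)\ge\Delta_vw$, and $\phi_v\ge0$.

Conversely, assume Theorem 1(b). Taking $\sigma=1$ in (4) gives $\phi_k(x)\ge\Delta_vx>0$. So the set $J(k,x)$ of numbers $t$ with $(2t-x)\phi_k(x)\ge\Delta_vt^2$ is a compact interval that contains $x$ and lies in $(x/2,\infty)$. By Helly's theorem on the line, it suffices to show that any two of these intervals meet.

For $k\ne k'$, the inequality $\phi_v\ge0$ says that the segment from $(x,1/\phi_k(x))$ to $(x',1/\phi_{k'}(x'))$ misses the open convex set $\{(w,\beta):w>0,\ \beta>1/(\Delta_vw)\}$. Some supporting line of this set separates the two. It is not an axis, because the segment lies in the open positive quadrant. It is therefore a tangent $\beta=(2t-w)/(\Delta_vt^2)$, and $t\in J(k,x)\cap J(k',x')$.

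For two points of the same nest $k$, take $t=(L_k+U_k)/2$. For every $x\in[L_k,U_k]$,

$$
(2t-x)\phi_k(x)=\frac{L_kU_k}{\tau_k}-\Delta_kx(2t-x)\ge\frac{L_kU_k}{\tau_k}-\Delta_kt^2=t\phi_k(t)\ge\Delta_vt^2.\qquad\square
$$

### A.5 Proof of Proposition 2

Let a single primary nest be the top of a complete binary tree with $2^{d-1}$ leaves. Assign numbers $\xi_v$ to the nests so that sibling nests lie strictly on opposite sides of their parent. For a bottom nest $v$, let $A_v(x)=\sum_u(x-\xi_u)^2$, summed over $v$ and the nests above it. Scale the numbers down until $A_v(\xi_v)<1$ for every bottom nest. Assign to the two products of $v$ the two roots $\xi_j$ of $A_v(x)=1$. They lie on opposite sides of $\xi_v$, and

$$
\sum_{v\in\mathcal N:j\in v}(\xi_j-\xi_v)^2=1\qquad\text{for every product }j. \tag{11}
$$

Call a probability vector $\boldsymbol\pi$ on products *balanced* if $\sum_{j\in v}\pi_j(\xi_j-\xi_v)=0$ for every nest. With $\pi_k=\sum_{j\in k}\pi_j$, this is equivalent to $\sum_{k\in C(v)}\pi_k(\xi_k-\xi_v)=0$ for every nest. Working downward, we see that exactly one balanced vector exists and that it is strictly positive.

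Fix a product $i$. No balanced vector vanishes at $i$. By Gordan's theorem of the alternative, there is a vector $(y_v)$ with $\sum_{v\in\mathcal N:j\in v}y_v(\xi_j-\xi_v)>0$ for all $j\ne i$. Moving the nest numbers slightly in this direction lowers the sum in (11) for every $j\ne i$. So there are $\eta>0$, common to all $i$, and numbers $\xi^i_v$ such that

$$
(1+\eta)\sum_{v\in\mathcal N:j\in v}(\xi_j-\xi^i_v)^2<1\qquad\text{for all }j\ne i. \tag{12}
$$

For small $\varepsilon>0$, put $w_j=1+\varepsilon\xi_j$, and choose the indices so that every $\Delta_v=(1+\eta)/\varepsilon^2$. This model is ordered. With $t_v=1+\varepsilon\xi^i_v$, the left side of (9) tends to the left side of (12) as $\varepsilon\to0$. By Proposition 1, for small $\varepsilon$ every assortment that omits a product has concave profit.

For the full model, take the balanced vector $\boldsymbol\pi$, and put $\ell_j=1/w_j$ and $q_j=\gamma\pi_jw_j$ with $\gamma>0$ small. Then (6) gives

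$$
\frac{P-N}{\gamma}=1-(1+\eta)\sum_{v\in\mathcal N}\frac{\sum_{j\in v}\pi_j(\xi_j-\xi_v)^2}{(1+\varepsilon\xi_v)^2}.
$$

By (11), this tends to $-\eta$ as $\varepsilon\to0$, so the full profit is not concave. □

### A.6 Proof of Proposition 3

In (5), replace $\Delta_v$ by $\Delta_v/\Lambda_0$ and leave $F_j$ unchanged, so that $\sum_{k\in C(r)}Q_kF_k=P-N/\Lambda_0$. Let $\eta=\varepsilon/(2d)$, and use the grid points $L(1+\eta)^i$, $i\ge0$, up to $(1+\eta)^dU$.

Each node other than $r$ receives a table of pairs $(g,h)$. A product has the single pair $(w_j,w_j/\tau_{j^-})$. For a nest $v$ and a grid point $g$, put

$$
h=\min\ \mathrm{hm}_\sigma(h_1,h_2)-\Delta_vg/\Lambda_0 .
$$

The minimum is over pairs $(g_1,h_1)$ and $(g_2,h_2)$ from two distinct children, and over $\sigma\in[0,1]$ with $g/(1+\eta)\le\sigma g_1+(1-\sigma)g_2\le g$. If there is no such choice, $g$ gets no entry. Stop as soon as an entry has $h\le0$. The harmonic mean is monotone in $\sigma$, so only the two extreme values of $\sigma$ need checking. The total work is $O(M^2n^3)$.

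Suppose that all entries are positive. We claim that for every configuration and every $v$, some entry $(g,h)$ of $v$ has $g\ge w_v$ and $F_v\ge h\ell_v^2$. Given such entries $(g_k,h_k)$ for the children, apply the Cauchy–Schwarz and linear programming steps of Lemma 2(i) with $g_k,h_k$ in place of $w_k,\alpha_k$. Then round $\sum_ks_kg_k$ up to the grid. This proves the claim, and hence $\Lambda\le\Lambda_0$.

Suppose instead that an entry of $v$ has $h\le0$. Trace back the minimizing choices as in Lemma 2(ii). This gives a configuration with $\ell_v=1$ for which (5) evaluates to $h$ once each $w_u$ in the subtracted terms is replaced by its grid value $g_u$. These values satisfy $g_u\le(1+\eta)^dw_u\le(1+\varepsilon)w_u$. Concentrate all purchases in $v$. The nests above $v$ only increase $N$, so $0<P\le(1+\varepsilon)N/\Lambda_0$. By continuity, $\Lambda\ge\Lambda_0/(1+\varepsilon)$. □

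### A.7 Proof of Theorem 2

Write $\theta=z+\delta$ in (10). By induction, each function $f$ among the $G_v$ and $H_v$ satisfies

$$
-t/L\le f(z+t)-f(z)\le-t/U\qquad(t\ge0), \tag{13}
$$

and the maxima in (10) are attained.

**Part (i).** Let $m_j=p_j-c_j$ and $m_v=\sum_{k\in C(v)}s_km_k$. We use two identities:

$$
e^{I_v/\tau_v}(m_v-\theta)=\sum_{k\in C(v)}e^{I_k/\tau_v}(m_k-\theta), \tag{14}
$$

$$
\max_{z<\theta<m}\Big\{\tau_v\log\frac{m-\theta}{\tau_v}+\lambda_v\log\frac{\theta-z}{\lambda_v}\Big\}=\tau_{v^-}\log\frac{m-z}{\tau_{v^-}}\qquad(v\in\mathcal N). \tag{15}
$$

The first follows from (1), and the second from concavity of the logarithm. Reading the logarithm of a nonpositive number as $-\infty$, we claim that

$$
H_v(z)=\sup_{\mathbf p}\Big\{I_v+\tau_{v^-}\log\frac{m_v-z}{\tau_{v^-}}\Big\},\qquad G_v(\theta)=\sup_{\mathbf p}\Big\{I_v+\tau_v\log\frac{m_v-\theta}{\tau_v}\Big\},
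$$

for $v\ne r$ and for internal $v$, respectively. For a product, the first formula is the definition. The first formula for the children of $v$ gives the second for $v$ by (14), because different children involve disjoint sets of prices. The second gives the first by (15).

Profit equals $e^{I_r}m_r/(1+e^{I_r})$, so it exceeds $\rho$ exactly when $e^{I_r}(m_r-\rho)>\rho$. Hence, for $\rho>0$, we have $\rho<\rho^*$ if and only if $G_r(\rho)>\log\rho$. Together with (13), this proves the equation for $\rho^*$.

Now take any positive increments $\delta_v$, and put $\theta_r=\rho$ and $\theta_v=\theta_{v^-}+\delta_v$. Let $V(\rho,\boldsymbol\delta)$ be the value that (10) gives at the root when these $\theta_v$ replace the maximizations. Then $G_r(\rho)=\max_{\boldsymbol\delta}V(\rho,\boldsymbol\delta)$. For the prices $p_j=c_j+\theta_j$, the same induction with (14) and (15) gives $e^{I_r}(m_r-\rho)\ge e^{V(\rho,\boldsymbol\delta)}$. Therefore

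$$
V(\rho,\boldsymbol\delta)\ge\log\rho\quad\Longrightarrow\quad\text{the prices }c_j+\theta_j\text{ earn at least }\rho. \tag{16}
$$

Taking $\rho=\rho^*$ and maximizing increments completes part (i).

**Part (ii).** Let $\mathcal I$ map the attractiveness values of the products to $I_r$ through (1). It is convex, and its gradient is a positive probability vector. Adding a constant to all products below a node adds that constant to the node's value. Hence, with $y_v=\theta_v-\rho$,

$$
V(\rho,\boldsymbol\delta)=\mathcal I(\boldsymbol\alpha),\qquad \alpha_j=a_j-b_j(c_j+\rho+y_j)+\sum_{v\ne r:\ j\in v}\lambda_v\log\frac{\delta_v}{\lambda_v}. \tag{17}
$$

Fix $\rho$, let $\boldsymbol\delta$ be a maximizer, and let $\boldsymbol\pi=\nabla\mathcal I(\boldsymbol\alpha)$. The first-order conditions are $\lambda_v\sum_{j\in v}\pi_j=\delta_v\sum_{j\in v}\pi_jb_j$. They give $\lambda_vL\le\delta_v\le\lambda_vU$. The $\lambda_v$ sum to one along each path, so

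$$
L\le y_j\le U,\qquad \sum_j\pi_jb_jy_j=1, \tag{18}
$$

where the equality comes from summing the conditions over $v$.

Let $\eta=\varepsilon/(4d+4)$, and use the grid points $\eta L(1+\eta)^i$, $i\ge0$, up to $(1+\eta)^{d+1}U$. There are $n=O(d\varepsilon^{-1}\log(2d\kappa/\varepsilon))$ of them. Put $\tilde y_r=0$, and let $\tilde y_v$ be the least grid point that is at least $\tilde y_{v^-}+\delta_v$. No increment decreases, and induction on the depth gives

$$
\tilde y_j\le(1+\eta)^d(y_j+\eta L)\le(1+\eta)^{d+1}y_j\le(1+\varepsilon/2)y_j .
$$

So each $\alpha_j$ falls by at most $\varepsilon b_jy_j/2$. By convexity of $\mathcal I$ and (18), $V$ falls by at most $\varepsilon/2$.

Let $\hat G(\rho)$ be the value of (10) at the root when every $\theta_v-\rho$, $v\ne r$, is restricted to the grid, with an empty maximum read as $-\infty$. It can be computed with $O(Mn^2)$ operations, and we have shown that

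$$
G_r(\rho)-\varepsilon/2\le\hat G(\rho)\le G_r(\rho).
$$

Call $\rho$ *accepted* if $\hat G(\rho)\ge\log\rho$. By (16), an accepted $\rho$ comes with prices that earn at least $\rho$. Since $G_r$ is decreasing, every $\rho\le e^{-\varepsilon/2}\rho^*$ is accepted.

By (13), $G_r(0)-\rho^*/L\le\log\rho^*\le G_r(0)$. So $\rho$ is accepted when $\log\rho=\min\{\log L,\hat G(0)-1\}-1$, and rejected when $\log\rho=\hat G(0)+1$. At $\rho=0$, Jensen's inequality in (17) gives

$$
\alpha_j\le a_j-b_jc_j-b_jy_j+\log y_j\le a_j-b_jc_j+\log U .
$$

In an ordered model, $\mathcal I(\boldsymbol\alpha)\le\max_j\alpha_j+\log M$. The two starting values of $\log\rho$ therefore differ by at most $D$.

Bisect on $\log\rho$, keeping an accepted lower end and a rejected upper end, until they are within $\varepsilon/2$. This takes $O(\log(D/\varepsilon))$ steps. The rejected end exceeds $\log\rho^*-\varepsilon/2$, so the accepted end gives profit at least $e^{-\varepsilon}\rho^*\ge(1-\varepsilon)\rho^*$. □
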